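# Oscillating Equilibria and a Sharp Limit on Public Information for Responsible Reopening with One Information Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhu model reopening as a Gaussian global game in which a city reopens once vaccination coverage reaches a random threshold. Their designs rest on a uniqueness condition. For one information type it reads $l:=\sigma^2/\tau\le\sqrt{2\pi}$, where $\sigma^2$ and $\tau^2$ are the public and private precisions. We determine how far this condition can be relaxed before reopening becomes unsafe. We use their equilibrium conditions with one type, let $\sigma\to\infty$ with $l$ fixed, and assume that herd immunity is attainable but exceeds the nominal threshold. There is an explicit critical ratio $l^*$. Below it, the probability of reopening without herd immunity vanishes in every equilibrium. Above it, some equilibrium reopens with probability tending to the vaccination cost, and almost never safely. Switching strategies do not reveal this failure, since they are asymptotically safe for every $l$. Above $l^*$ the game has $\Omega(\sigma^3)$ equilibria, of which at most three are in switching strategies. When the cost and the nominal threshold both equal $1/2$, we have $l^*=\sqrt{2\pi}$.

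## I. Introduction

A reopening rule based on vaccination coverage can fail in two ways. The city may stay closed, or it may reopen with too little coverage to eliminate the virus. The EPROACH framework of Liu and Zhu [1] addresses the second failure through the precisions of public and private signals. Its Proposition 3 gives a condition for a unique Nash equilibrium (NE), and its designs are evaluated at that equilibrium.

Uniqueness is more than an authority needs. Several equilibria would be acceptable if all of them were safe. With precise private signals, switching strategies suggest that this is always so: when the city reopens, nearly everyone has vaccinated, with high probability.

The difficulty is that safety is not monotone in coverage. Low coverage keeps the city closed and high coverage eliminates the virus, so the danger lies in between. The smallest and largest equilibria bound the probability of reopening, but they do not bound the probability of reopening unsafely. We must therefore examine equilibria that are not in switching strategies.

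We do so for one information type, in the limit of precise signals considered in [1, Sec. V]. The analysis has three parts.

1. Above a critical ratio $l^*$, we construct an NE in which coverage matches the realized threshold up to an exponentially small expected error. The exponent is the best possible (Proposition 3).
2. Above the same ratio, every odd number of regime switches up to order $\sigma^3$ occurs in some NE (Proposition 4).
3. If herd immunity lies strictly between the nominal threshold and full coverage, then $l^*$ is the sharp boundary for all equilibria to be asymptotically safe (Proposition 5).

Section II discusses earlier work and Section III states the model. Section IV constructs the equilibria, and Section V draws the consequences for epidemic control. Section VI gives two examples.

## II. Related Work

Global games originate with Carlsson and van Damme [2]. For Gaussian games of regime change, the constant $\sqrt{2\pi}$ and the possibility of three switching equilibria beyond it are classical [3], [4]. Bounding all equilibria by extremal ones goes back to [5]. Exact counts usually concern switching strategies only, as in the recent paper [6].

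The closest results on other equilibria modify the game. Non-monotone strategies have been studied under congestion [7] and under information aggregation [8]. Signals about other players' actions can produce a continuum of equilibria [9]. We keep the standard payoffs and signals. To our knowledge, neither an unbounded number of equilibria nor the safety boundary was known in this game. Persuasion for epidemic containment is studied in [10], [11], without a reopening threshold.

Several of our tools come from approximation theory. Minimizing over step functions against a totally positive kernel is the method of Micchelli and Pinkus for $n$-widths [12]. The inverse responses in Proposition 4 are principal representations in Markov's moment problem [13], and the growth estimate there is of Turán's type [14]. Replacing randomization by fine variation in pure strategies is in the spirit of Harsanyi [15].

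## III. Formulation

A unit population has mass $m^d$ of players with degree $d$, for finitely many degrees, and mean degree $\bar d$. The threshold is $\theta\sim\mathcal N(\mu,\sigma^{-2})$, with density $p$ and $\mu\in(0,1)$. Each player observes $x=\theta+\xi$, where the independent noise $\xi\sim\mathcal N(0,\tau^{-2})$ has density $q$. This is the model of [1] with one type and $\tau=\sigma_1$.

A degree-$d$ player vaccinates with probability $g^d(x)$. The coverage and the reopening indicator are
$$A(\theta)=\sum_d m^d\int g^d(x)q(x-\theta)\,dx,\qquad f(\theta)=\mathbf 1\{A(\theta)\ge\theta\}.$$
Let $c\in(0,1)$ be the vaccination cost. A profile is an NE if players vaccinate when $\mathbb E[f\mid x]>c$ and abstain when $\mathbb E[f\mid x]<c$. This is the condition from which Propositions 3–5 of [1] are derived. We adopt it as the definition and do not use the finite-horizon infection payoffs of [1]. Functions that agree almost everywhere are identified.

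After reopening, the infection probabilities of unvaccinated ($i=0$) and vaccinated ($i=1$) players follow
$$\dot I^d_i=-\gamma I^d_i+\lambda\beta^i d\,(1-I^d_i)\Theta,\qquad \Theta=\bar d^{-1}\sum_{d,i}d\,m^d_iI^d_i .$$
Here $\beta\in(0,1)$, and $m_i^d$ is the mass with degree $d$ and action $i$. We will see that all degrees use the same strategy in an NE, so $m^d_1=m^dA$.

Put $R_0=\lambda\sum_d d^2m^d/(\gamma\bar d)$. By [16], the virus dies out if $R_0(1-(1-\beta)A)\le1$. Otherwise every nonzero initial state tends to an endemic state. Herd immunity therefore requires coverage
$$A^\dagger=\frac{1-1/R_0}{1-\beta}.$$
An *unsafe reopening* is the event $\{\theta\le A(\theta)<A^\dagger\}$.

Throughout, $c$, $\mu$ and $l=\sigma^2/\tau>0$ are fixed and $\sigma\to\infty$. Let $\Phi$ be the standard normal cdf, $z=\Phi^{-1}(c)$ and $c_0=\min(c,1-c)$. The critical ratio is $l^*=\max(l_-,l_+)$, where
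$$l_-=\inf_{0<\theta<\mu}\frac{\Phi^{-1}(\theta)+z}{\theta-\mu},\qquad l_+=\inf_{\mu<\theta<1}\frac{\Phi^{-1}(\theta)+z}{\theta-\mu}.\tag{1}$$
Equivalently, $l>l^*$ if and only if
$$\psi(\theta):=l(\theta-\mu)-z-\Phi^{-1}(\theta)$$
is negative somewhere in $(0,\mu)$ and positive somewhere in $(\mu,1)$. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$, we have $\sqrt{2\pi}\le l^*<\infty$.

Suppose $l>l^*$. We have $\psi(0+)=+\infty$ and $\psi(1-)=-\infty$, and $\psi''$ has only one zero, which is simple. Hence $\psi$ has exactly three zeros, all simple. The outer ones satisfy $\underline\theta<\mu<\bar\theta$, and we set
$$a_*=\min(\mu-\underline\theta,\ \bar\theta-\mu)\in(0,1/2).$$

## IV. Equilibrium Analysis

### A. Incentive Analysis

A function has *at most $n$ sign changes* if the line can be cut into $n+1$ intervals, on each of which it is nonnegative or nonpositive. We use two classical properties of the Gaussian kernel [17]. Zeros are real and counted with multiplicity.

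- **(D)** If $h\ne0$ grows at most polynomially and has at most $n$ sign changes, then $h*q$ has at most $n$ zeros. A nonzero combination of $n+1$ translates of $q$ also has at most $n$ zeros.
- **(TP)** For strictly increasing $(s_i)$ and $(y_j)$, all minors of $[q(y_j-s_i)]$ are positive.

Let $\Delta_n=\{t\in\mathbb R^n:t_1<\dots<t_n\}$. For $t\in\Delta_n$, let $\chi_t$ be the indicator that equals $1$ on $(-\infty,t_1)$ and jumps exactly at the $t_i$. Define
$$u_f(x)=\int(f(\theta)-c)p(\theta)q(x-\theta)\,d\theta,\qquad v_g(\theta)=\int(g(x)-x)q(x-\theta)\,dx .$$
Then $u_f$ has the sign of $\mathbb E[f\mid x]-c$. When everyone plays $g$, we have $v_g(\theta)=A(\theta)-\theta$.

In any NE, $A(\theta)-\theta$ is real analytic, positive for $\theta<0$ and negative for $\theta>1$. Thus $f=\chi_t$ for some $t\in\Delta_n$ with $n$ odd. We call the $t_i$ the *switches*. By (D), $u_f$ has finitely many zeros, so every degree plays
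$$g_f:=\mathbf 1\{u_f>0\}.$$
The switching equilibria of [1] are those with $n=1$.

The first result reduces the equilibrium conditions to finitely many equations.

**Proposition 1.** *Let $n$ be odd, $t\in\Delta_n$ and $f=\chi_t$.*

*(a) If $u_f$ vanishes at every entry of some $y\in\Delta_n$, then $g_f=\chi_y$.*

*(b) If $v_{g_f}(t_i)=0$ for all $i$, then $g_f$ is an NE with reopening indicator $f$, and $g_f$ has exactly $n$ jumps.*

*Proof.* The function $u_f$ is positive near $-\infty$, negative near $+\infty$, and has at most $n$ zeros. This proves (a). It also shows that in general $g_f=\chi_y$, with $y\in\Delta_{n'}$ and $n'\le n$ odd.

The function $\chi_y(x)-x$ is positive for $x<0$, negative for $x>1$, and has the sign of $\chi_y-\frac12$ in between. So it has at most $n'$ sign changes. Under the hypothesis of (b), (D) forces $n'=n$, and the $t_i$ are all the zeros of $v_{g_f}$ and are simple. Since $v_{g_f}>0$ near $-\infty$, we obtain $f=\mathbf 1\{v_{g_f}\ge0\}$. ∎

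Next we locate the outer switches. By Gaussian updating, the best response to $\mathbf 1_{(-\infty,b)}$ produces the coverage
$$A_b(\theta)=\Phi\big(l(b-\mu)-z_\sigma-\tau(\theta-b)\big),\qquad z_\sigma=z\sqrt{1+l/\tau}.$$
Best responses are monotone in $f$, and $A(t_i)=t_i\in(0,1)$ at each switch. Hence every NE satisfies
$$A_{t_1}\le A\le A_{t_n},\qquad \psi(t_1)\le z_\sigma-z\le\psi(t_n),\tag{2}$$
where $z_\sigma-z=O(1/\tau)$.

The following result measures how nearly indifferent the players can be made with $n$ jumps. Put $w=\operatorname{arsinh}(\sigma/\tau)\sim l/\sigma$ and $B=\sqrt{(1-e^{-2w})/(4\pi)}$.

**Proposition 2.** *(a) Every indicator $f$ with $n$ jumps satisfies*
$$\|u_f\|_1\ge \frac{c_0Be^{-nw}}{\sqrt{2n+1}}.$$
*(b) For every $N$, some indicator $f$ with at most $N$ jumps satisfies*
$$\|u_f\|_1\le \frac{2\pi B(N+1)e^{-Nw}}{(1-e^{-w})^2}.$$

*Proof.* Let $h_j$ be the orthonormal Hermite functions. Put $\hat\tau=\sqrt{\sigma^2+\tau^2}$, and change variables to
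$$\zeta=\sqrt{\sigma\hat\tau}\,(\theta-\mu),\qquad \omega=\tau\sqrt{\sigma/\hat\tau}\,(x-\mu).$$
The joint density $p(\theta)q(x-\theta)$ becomes
$$\frac1{2\pi}\exp\Big(-\frac{\zeta^2+\omega^2}{2\tanh w}+\frac{\zeta\omega}{\sinh w}\Big)=B\sum_{j\ge0}e^{-jw}h_j(\zeta)h_j(\omega),$$
where the equality is Mehler's formula [18]. Hence $\|u_f\|_1=\|U\|_1$, with
$$U=B\sum_je^{-jw}F_jh_j,\qquad F_j=\int(f-c)h_j\,d\zeta .$$

Let $H\in\operatorname{span}(h_0,\dots,h_n)$. The equation $-h_j''+\zeta^2h_j=(2j+1)h_j$ gives $\|H'\|_2^2+\|\zeta H\|_2^2\le(2n+1)\|H\|_2^2$. We also have $\|H\|_\infty^2\le\|H\|_2\|H'\|_2$ and $\|H\|_1^2\le\pi\int(1+\zeta^2)H^2$. Therefore
$$\|H\|_\infty\le(2n+1)^{1/4}\|H\|_2,\qquad \|H\|_1^2\le2\pi(n+1)\|H\|_2^2.\tag{3}$$
Since $\|H\|_2^2\le\|H\|_1\|H\|_\infty$, it follows also that $\|H\|_2\le(2n+1)^{1/4}\|H\|_1$.

(a) Let $\zeta_1,\dots,\zeta_n$ be the jumps. Choose
$$H=\pm e^{-\zeta^2/2}\prod_i(\zeta-\zeta_i)=\sum_{j\le n}\eta_jh_j$$
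with the sign of $f-c$, and put $\tilde H=\sum_{j\le n}e^{jw}\eta_jh_j$. Then
$$\int U\tilde H=B\int(f-c)H\ge c_0B\|H\|_1.$$
The norm inequalities give $\|\tilde H\|_\infty\le\sqrt{2n+1}\,e^{nw}\|H\|_1$, which proves (a).

(b) Minimize $\int(H^+-cH)$ over $H\in h_N+\operatorname{span}(h_0,\dots,h_{N-1})$. The functional is at least $c_0\|H\|_1$, so a minimizer exists. It has at most $N$ zeros. For $f=\mathbf 1\{H>0\}$, the first-order conditions say that $F_j=0$ for $j<N$. By (3),
$$\|U\|_1\le B\sum_{j\ge N}e^{-jw}\|h_j\|_1^2\le2\pi B\sum_{j\ge N}(j+1)e^{-jw}.$$
The bound follows from $N+k+1\le(N+1)(k+1)$. ∎

### B. Oscillating Equilibria

The indicators in Proposition 2(b) need not be equilibria. We obtain an exact equilibrium by minimizing a potential with a small charge for each switch.

**Proposition 3.** *Let $l>l^*$. For all large $\sigma$ there is an NE with at least $(a_*^2/(2l)-o(1))\sigma^3$ switches for which*
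$$\mathbb E|A(\theta)-\theta|+|\mathbb P(\text{reopen})-c|\le e^{-(a_*^2/2-o(1))\sigma^2}.\tag{4}$$
*The exponent is optimal: every NE satisfies $\mathbb E|A(\theta)-\theta|\ge e^{-(a_*^2/2+o(1))\sigma^2}$.*

*Proof.* Fix $a\in(0,a_*)$. Choose $b_-\in(\underline\theta,\mu-a)$ and $b_+\in(\mu+a,\bar\theta)$ with $\psi(b_-)<0<\psi(b_+)$. Put $\kappa=e^{-a^2\sigma^2/2}$ and $\delta=\min(b_-,1-b_+)$. The signal $x$ has variance $(1+o(1))\sigma^{-2}$, so for large $\sigma$,
$$\mathbb P(|\theta-\mu|\ge a)\le\kappa,\qquad \mathbb E\big[1+|x|;\ x\notin[b_-,b_+]\big]\le\kappa.\tag{5}$$

*Step 1: the potential.* Define
$$J(f)=\int u_f^+\,dx-\mathbb E[(f-c)\theta]=\int(g_f(x)-x)u_f(x)\,dx=\mathbb E[(f-c)v_{g_f}].$$
The equalities follow from Fubini's theorem. On $[b_-,b_+]$, the integrand $(g_f-x)u_f$ lies between $\delta|u_f|$ and $|u_f|$. Moreover, $|u_f|$ is at most the density of $x$. By (5),
$$\delta\|u_f\|_1-2\kappa\le J(f)\le\|u_f\|_1+\kappa.\tag{6}$$
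For $f=\chi_t$, the function $u_f$ has finitely many zeros, and dominated convergence gives
$$\frac{\partial J}{\partial t_i}=(-1)^{i-1}p(t_i)\,v_{g_f}(t_i).\tag{7}$$

*Step 2: minimization.* Minimize $J(\chi_t)+2\kappa n$ over odd $n$ and $t\in\Delta_n\cap[b_-,b_+]^n$. By (6), only finitely many $n$ compete. For each of them, $J$ extends continuously to weakly ordered $t$. Coinciding entries cancel in pairs, which lowers the charge. So a minimizer $f=\chi_t$ exists.

Take $N=\lceil\sigma^2/w\rceil=O(\sigma^3)$ in Proposition 2(b). The resulting indicator has $\|u\|_1\le\sigma^{O(1)}e^{-\sigma^2}\le\kappa$. Reset it to $1$ below $b_-$ and to $0$ above $b_+$. This gives a competitor with at most $N+2$ jumps and $\|u\|_1\le2\kappa$.

By (6), the minimum is at most $(2N+7)\kappa$. The minimizer therefore satisfies
$$n=O(\sigma^3),\qquad J(f)=O(\sigma^3\kappa),\qquad\|u_f\|_1=O(\sigma^3\kappa).\tag{8}$$

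*Step 3: the constraints do not bind.* At most one switch lies in $[\mu+a,b_+]$. Otherwise, deleting the last two would change $J$ by at most $2\kappa$, by (5), and would save $4\kappa$. The same holds for $[b_-,\mu-a]$.

Suppose $t_n=b_+$. Then $\mathbf 1_{(\mu+a,b_+)}\le f\le\mathbf 1_{(-\infty,b_+)}$. Fix $s\in\mathbb R$. Given $x=b_++s/\tau$, the posterior law of $\tau(\theta-b_+)$ tends to $\mathcal N(s-l(b_+-\mu),1)$. So the posterior expectations of both bounding indicators tend to $\Phi(l(b_+-\mu)-s)$.

By dominated convergence, the coverage of $g_f$ at $\theta=b_+$ is $\Phi(l(b_+-\mu)-z)+o(1)$. This exceeds $b_+$ for large $\sigma$, because $\psi(b_+)>0$. Since $n$ is odd, (7) shows that moving $t_n$ to the left lowers $J$, a contradiction.

Similarly, if $t_1=b_-$, then $\psi(b_-)<0$ gives $v_{g_f}(b_-)<0$. Moving $t_1$ to the right then lowers $J$.

*Step 4: the equilibrium.* All switches are interior, so (7) gives $v_{g_f}(t_i)=0$ for every $i$. By Proposition 1, we have an NE. At an NE, $f-c$ and $A-\theta$ have the same sign. Hence
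$$c_0\,\mathbb E|A-\theta|\le J(f),\qquad|\mathbb P(\text{reopen})-c|=\Big|\int u_f\Big|\le\|u_f\|_1 .$$
Both bounds are $O(\sigma^3\kappa)$ by (8).

Proposition 2(a) and (8) also give $e^{-nw}\le\sigma^{O(1)}\kappa$, so $n\ge(a^2/(2l)-o(1))\sigma^3$. Letting $a\uparrow a_*$ sufficiently slowly proves the first assertion.

*Step 5: optimality.* By (2), every NE has $t_1\ge\underline\theta-o(1)$ and $t_n\le\bar\theta+o(1)$. Fix $\eta>0$. Again by (2), $A\to1$ uniformly on $\theta\le\underline\theta-\eta$, and $A\to0$ uniformly on $\theta\ge\bar\theta+\eta$.

For large $\sigma$, we thus have $|A-\theta|\ge\min(\mu,1-\mu)$ on these two sets. Their total probability is $\exp(-((a_*+\eta)^2/2+o(1))\sigma^2)$. Let $\eta\downarrow0$. ∎

In this equilibrium the population meets the threshold with almost no margin. Players know $\theta$ very accurately, yet a typical player assigns probability close to $c$ to reopening.

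### C. The Number of Equilibria

By (2), a switching equilibrium solves $\psi(t_1)=z_\sigma-z$, so there are at most three. The full equilibrium set is much larger.

**Proposition 4.** *Let $l>l^*$. Every odd number up to $(a_*^2/(2l)-o(1))\sigma^3$ is the number of switches of some NE. In particular, there are at least $(a_*^2/(4l)-o(1))\sigma^3$ equilibria.*

*Proof.* Fix $a$ and $b_\pm$ as in the previous proof, which gives an NE with $O(\sigma^3)$ switches in $[b_-,b_+]$. Consider any NE with switches $t\in\Delta_n\cap[b_-,b_+]^n$ and $3\le n=O(\sigma^3)$. Its strategy is $\chi_{x^*}$ with $x^*\in\Delta_n$. It suffices to construct an NE with $r=n-2$ switches in $[b_-,b_+]$. We can then iterate and let $a\uparrow a_*$.

Given $s\in\Delta_r$, we seek $y\in\Delta_r$ such that
$$V(s_i)=0\quad(1\le i\le r),\qquad\text{where } V=\big((\chi_y-\ell)\varrho\big)*q.\tag{9}$$
There are two cases.

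- In case I, $\ell(x)=x$, $\varrho=1$ and $s\in[b_-,b_+]^r$. Then $V=v_{\chi_y}$.
- In case II, $\ell=c$ and $\varrho=p$. Then $V=u_{\chi_y}$.

*Step 1: positivity.* Let $\mathcal H=\operatorname{span}\{q(\cdot-s_i)\}$. We claim that for large $\sigma$, uniformly in $s$ and $r$,
$$\Lambda(H):=\int(H^+-\ell H)\varrho>0\qquad\text{for all }H\in\mathcal H\setminus\{0\}.\tag{10}$$
This is immediate in case II. In case I the integrand is nonnegative on $[0,1]$. By reflection, it is enough to show that its integral over $[b_+,\infty)$ is positive.

Put $\rho=(1-b_+)/2$ and $\epsilon=\rho/r$. Write $H(b_++\zeta)=e^{-\tau^2\zeta^2/2}F(\zeta)$, where $F$ is a combination of $r$ exponentials $e^{-\nu_i\zeta}$ with $\nu_i\ge0$. Let $L_k=\int_{k\epsilon}^{(k+1)\epsilon}|F|$.

If $T$ denotes translation by $\epsilon$, then $\prod_i(T-e^{-\nu_i\epsilon})F=0$. Therefore
$$L_{k+r}\le\sum_{j<r}\binom rjL_{k+j}.$$
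Since $(2r+1)^r-(2r)^r\le(2r)^r$, induction gives $L_k\le(2r)^k\int_0^\rho|F|$. For $k\ge2r$ we have $k^2\epsilon^2-\rho^2\ge k\epsilon\rho$. Consequently,
$$\int_1^\infty(x-1)|H|\le\sum_{k\ge2r}(k+1)\exp\Big(-k\Big[\frac{\tau^2\rho^2}{2r}-\log2r\Big]\Big)\int_{b_+}^{b_++\rho}|H| .$$
The sum tends to zero, because $\tau^2=\sigma^4/l^2$ and $r=O(\sigma^3)$. Finally, $H^+-xH$ is at least $-(x-1)|H|$ for $x>1$, and at least $\min(b_+,\rho)|H|$ on $[b_+,b_++\rho]$. This proves (10).

*Step 2: existence.* Fix $s_0<s_1$. Since $\Lambda$ is sublinear and satisfies (10), it has a minimizer $H$ on $q(\cdot-s_0)+\mathcal H$. This function is positive near $-\infty$ and has at most $r$ zeros. The first-order conditions are
$$\int(\mathbf 1\{H>0\}-\ell)\,G\varrho=0\qquad(G\in\mathcal H).$$
Suppose $\mathbf 1\{H>0\}$ had $r'<r$ jumps. By (D), some nonzero combination $G$ of $r'+1$ of the translates would satisfy $\mathbf 1\{G>0\}=\mathbf 1\{H>0\}$. Then $\Lambda(G)=0$, contrary to (10). So $\mathbf 1\{H>0\}=\chi_y$ with $y\in\Delta_r$, and $y$ solves (9).

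*Step 3: uniqueness and interlacing.* Suppose $y'\in\Delta_k$, with $k$ odd and $y'\ne y$, satisfies the same $r$ equations. By (D), $\chi_{y'}-\chi_y$ has at least $r$ sign changes. This difference has constant weak sign on each of the $r+1$ intervals cut out by $y$. So it is nonzero on part of each interval.

Choose such points $\omega_0<y_1<\omega_1<\dots<y_r<\omega_r$, avoiding the entries of $y'$. Let $k_j$ count the entries of $y'$ below $\omega_j$. Its parity is opposite to that of $j$, so
$$1\le k_0<k_1<\dots<k_r\le k-1 .$$
Thus $k\ge r+2$, which proves uniqueness in $\Delta_r$. If $k=r+2$, then $k_j=j+1$, and hence
$$y'_j<y_j<y'_{j+2}.\tag{11}$$

*Step 4: monotonicity.* As in Proposition 1, the $s_i$ are all the zeros of $V$ and are simple, and $V>0$ near $-\infty$. Differentiating (9) gives
$$\sum_j(-1)^{j-1}\varrho(y_j)\,q(y_j-s_i)\,dy_j=(-1)^{i-1}|V'(s_i)|\,ds_i .$$
By (TP), the matrix $[q(y_j-s_i)]$ is invertible, and its inverse has signs $(-1)^{i+j}$. The implicit function theorem gives $\partial y_j/\partial s_i>0$. The domain is convex, so the solution map is increasing. Call it $\mathcal Y$ in case I and $\mathcal S$ in case II.

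*Step 5: a fixed point.* Let $\underline t=(t_1,\dots,t_r)$ and $\bar t=(t_3,\dots,t_n)$. Define $\underline x$ and $\bar x$ from $x^*$ in the same way. Applying (11) with $y'=x^*$ and with $y'=t$ gives
$$\underline x\le\mathcal Y(\underline t)\le\mathcal Y(\bar t)\le\bar x,\qquad\underline t\le\mathcal S(\underline x)\le\mathcal S(\bar x)\le\bar t .$$
Set $s^0=\underline t$, $y^k=\mathcal Y(s^k)$ and $s^{k+1}=\mathcal S(y^k)$. These sequences increase to weakly ordered limits $s\le\bar t$ and $y\le\bar x$.

The functions $v_{\chi_{y^k}}$ and $u_{\chi_{s^k}}$ converge locally uniformly with all derivatives. By Rolle's theorem, each limit has at least $r$ zeros. A repeated entry in $y$ or $s$ would leave at most $r-2$ jumps, contradicting (D). So $s,y\in\Delta_r$, with $u_{\chi_s}(y_j)=0$ and $v_{\chi_y}(s_i)=0$. Proposition 1 gives an NE with switches $s$. ∎

## V. The Limit of Informational Epidemic Control

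We now show that the ratio $l^*$ separates safe from unsafe information.

**Proposition 5.** *Assume $\mu<A^\dagger<1$, and let $\sigma\to\infty$ with $l$ fixed.*

*(a) For every $l$, each switching equilibrium has an unsafe reopening with probability $O(1/\sigma)$.*

*(b) If $l<l^*$, the probability of an unsafe reopening is $O(\sigma^{-1/4})$, uniformly over all equilibria.*

*(c) If $l>l^*$, there are equilibria in which the probability of an unsafe reopening tends to $c$ and the probability of a safe reopening tends to $0$.*

*Proof.* For an NE, define
$$M=(1-c)f(1-A)+c(1-f)A\in[0,1].$$
On an unsafe reopening, $M\ge(1-c)(1-A^\dagger)$. For (a) and (b) it therefore suffices to bound $\mathbb EM$.

(a) By (2), there is a constant $C$ such that every NE satisfies
$$\mathbb E\big[M;\ \theta\notin[t_1,t_n]\big]\le2\|p\|_\infty\int_0^\infty\Phi(C-\tau s)\,ds=O(1/\sigma).\tag{12}$$
For $n=1$, this proves (a).

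(b) Replacing each of $\theta,x,f,g,c,\mu$ by one minus itself preserves equilibria and $M$, and exchanges $l_-$ with $l_+$. So assume $l<l_+$. By (1),
$$\psi(\theta)\le-(l_+-l)(\theta-\mu)\qquad(\mu\le\theta<1).\tag{13}$$
If $\psi(\mu)<0$, then $\psi$ is bounded above by a negative constant on some interval $[\mu-\eta,1)$. By (2), $t_n<\mu-\eta$ for large $\sigma$. Then (12) gives $\mathbb EM=O(1/\sigma)$.

The remaining case is $\psi(\mu)=0$, that is, $\mu=1-c$. Now (2) and (13) give $t_n\le\mu+O(1/\tau)$. Put $Z=\sigma(\theta-\mu)$. By (12), $\mathbb E[M;Z>0]=O(1/\sigma)$. The Cauchy–Schwarz inequality then gives $\mathbb E[Z^+M]=O(\sigma^{-1/2})$.

An identity transfers this bound to $Z<0$. Let $v=A-\theta$. Since $pv$ vanishes at the switches and at infinity, $\int(f-c)(pv)'=0$. Also,
$$\int(f-c)pA'=-\int g_fu_f'=-\int(u_f^+)'=0.$$
Expanding $(pv)'=-\sigma Zpv+p(A'-1)$ therefore yields
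$$\sigma\,\mathbb E[Z(f-c)v]=c-\mathbb P(\text{reopen}).\tag{14}$$
For $\mu=1-c$ we have $(f-c)v=c(1-c)-M-(f-c)Z/\sigma$. Substituting in (14) gives $|\mathbb E[ZM]|\le2/\sigma$. Hence
$$\mathbb E[|Z|M]=2\mathbb E[Z^+M]-\mathbb E[ZM]=O(\sigma^{-1/2}),$$
and
$$\mathbb EM\le\mathbb P(|Z|\le\sigma^{-1/4})+\sigma^{1/4}\,\mathbb E[|Z|M]=O(\sigma^{-1/4}).$$

(c) In the NE of Proposition 3, (4) shows that $A(\theta)\to\mu<A^\dagger$ in probability, while $\mathbb P(\text{reopen})\to c$. ∎

Below $l^*$, the nominal threshold may be set under the herd-immunity level, because coordination supplies the missing coverage whenever the city reopens. Above $l^*$, the authority cannot count on this surplus in every equilibrium. A design checked only against switching strategies would miss the difference.

## VI. Numerical Examples

The rounded values below are evaluations of our formulas and play no part in the proofs.

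First let $c=\mu=1/2$. Both infima in (1) equal $(\Phi^{-1})'(1/2)$, so $l^*=\sqrt{2\pi}$. The constant in [1, Prop. 3] therefore cannot be increased uniformly in $c$ and $\mu$, even if its conclusion is weakened from uniqueness to asymptotic safety.

At $l=3$, the equation $\Phi(3a_*)=\frac12+a_*$ gives $a_*\approx0.36$. For large $\sigma$ there are more than $0.01\sigma^3$ equilibria. If $1/2<A^\dagger<1$, one of them reopens about half the time and almost always leaves the virus endemic when it does.

Next let $c=1/2$ and $\mu=1/4$, with $1/4<A^\dagger<1$. Then $l_+=-\infty$ and $l^*=l_-\approx8.18$. For $l<l^*$, the reflected first case in the proof of Proposition 5(b) gives $t_1>\mu+\eta$. Every equilibrium then reopens safely with probability tending to one. Here the admissible ratio is more than three times the bound in [1].

## VII. Conclusion

For one information type and precise signals, we have found the sharp ratio up to which all equilibria of the reopening game are asymptotically safe, when herd immunity lies between the nominal threshold and full coverage. Beyond this ratio the game has $\Omega(\sigma^3)$ equilibria. In one of them, coverage tracks the threshold with the best possible exponential accuracy.

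We have not treated the boundary value $l=l^*$ or proved a matching upper bound on the number of equilibria. We make no claim that the oscillating equilibria are stable under learning dynamics. Several distinct private precisions would need a new argument, because Proposition 1 relies on counting zeros for a single Gaussian kernel.

## References

[1] S. Liu and Q. Zhu, "EPROACH: A population vaccination game for strategic information design to enable responsible COVID reopening," arXiv:2110.06881, 2021.

[2] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, 1993.

[3] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, Cambridge University Press, 2003.

[4] C. Hellwig, "Public information, private information, and the multiplicity of equilibria in coordination games," *J. Economic Theory*, vol. 107, 2002.

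[5] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

[6] G. Lukyanov and Y. Yosifov, "Defense feedback and global-game selection," arXiv:2610.00323, 2026.

[7] L. Karp, I. H. Lee, and R. Mason, "A global game with strategic substitutes and complements," *Games and Economic Behavior*, vol. 60, 2007.

[8] M. Shadmehr and D. Bernhardt, "Monotone and bounded interval equilibria in a coordination game with information aggregation," *Mathematical Social Sciences*, 2017.

[9] D. Grafenhofer and W. Kuhle, "Observing actions in Bayesian games," arXiv:1904.10744, 2019.

[10] S. Pathak and A. A. Kulkarni, "A scalable Bayesian persuasion framework for epidemic containment on heterogeneous networks," arXiv:2207.11578, 2022.

[11] U. Maitra, A. R. Hota, and P. E. Paré, "Optimal Bayesian persuasion for containing SIS epidemics," arXiv:2410.20303, 2024.

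[12] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[13] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, AMS, 1977.

[14] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[15] J. C. Harsanyi, "Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points," *Int. J. Game Theory*, vol. 2, 1973.

[16] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, 1976.

[17] S. Karlin, *Total Positivity*, vol. I, Stanford University Press, 1968.

[18] S. Thangavelu, *Lectures on Hermite and Laguerre Expansions*, Princeton University Press, 1993.
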